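\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\vspace{2mm}\noindent\textbf{Proof:} }{\hfill$\Box$\par\vspace{3mm}}

\begin{document}

\title{Replacing Queue Weights by Memory in CSMA Scheduling:\\ A Finite-Buffer, Slow-Access Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known CSMA algorithms that reach the capacity of an arbitrary conflict graph adapt their parameters to queue lengths, rates or utilities. We show that, once the scheduler has memory, a finite buffer performs this adaptation by itself. We study delayed CSMA with $T$ stored schedules under the random capture rule: a link claims or keeps a slot exactly when its buffer, of size $b$, is nonempty. Traffic is single-hop and Bernoulli, and all our guarantees require a sufficiently small access probability.

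Suppose that the stored schedules are visited in a common random order. On every conflict graph, and throughout the capacity region, the long-run fraction of lost packets is then at most $2\sqrt{(2/b+1/T)/\bar\eta}$, where $\bar\eta$ is the mean arrival rate per link. For a given $\bar\eta$ and loss target, memory, buffer size and mean delay are thus independent of the size and topology of the network. The order $b^{-1/2}$ is sharp for this rule. If overflow packets are stored instead of dropped, the same rule, with $b$ and $T$ exponential in the number of links, stabilizes any given compact subset of the interior of the capacity region. On bounded-degree planar and unit-disk networks with rates bounded away from $0$ and $1$, the access probability and the warm-up time for the loss bound are also independent of the network size. For the original round-robin order and interior rates, we show that every link loses at most $2/T$ packets per slot, provided that $T$ is at least logarithmic in the network size and $b$ is large enough.
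\end{abstract}

\section{Introduction}

A wireless scheduler is judged by how much traffic it carries, how long packets wait, and how little each link has to know and do. Max-weight scheduling~\cite{TE92} is optimal on the first count, but it solves a global combinatorial problem in every slot. CSMA algorithms based on Glauber dynamics~\cite{JW10,RSS09,GS10} obtain the same throughput through carrier sensing. Each link in these algorithms maintains a fugacity and raises it when it falls behind. The fugacity is made to vary more slowly than the schedule mixes, and the resulting queues can be very long.

The available evidence suggests that such careful adaptation is needed. Standard CSMA, in which a link contends at a fixed rate whenever it has traffic, loses capacity already on a line of three links~\cite{BF10}. Under \emph{random capture}~\cite{FPR10}, a link that wins the medium keeps it until its queue is empty. Ghaderi, Borst and Whiting~\cite{GBW14} proved that this rule, and other aggressive ones, can be unstable inside the capacity region of a six-link network.

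A separate line of work uses memory to reduce delay. Kwak, Lee and Eun~\cite{KLE13} introduced \emph{delayed CSMA}, which builds each schedule from the one used $T$ slots earlier and so interleaves $T$ chains. Their throughput result uses $\log\log$ queue weights and the largest queue in the network. Their delay analysis is for fixed fugacities and uses a Gaussian approximation. Yun et al.~\cite{YLYSY16} proved that delayed CSMA with suitably chosen fugacities has bounded asymptotic delay per link when $T$ is linear in the number of links. Huang and Lin~\cite{HL15} obtained near-optimal utility from logarithmically many virtual channels and, under further assumptions, size-independent delay. Their links evaluate a prescribed utility function at each update, and traffic is regulated by congestion control. For geometric networks, size-independent delay has been pursued through graph partitioning~\cite{SS10} and periodic resets~\cite{LM11}. In all these schemes, throughput still comes from tuned access parameters, queue weights or utilities.

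In this paper, we show that memory can replace that mechanism. We run delayed CSMA with the random capture rule and a buffer of $b$ packets, and we let links revise their stored slots rarely. The only traffic information that a link uses is whether its buffer is empty. The observation behind our results is that an under-served buffer still empties occasionally, with a probability that is exponentially small in $b$ times the service deficit. The link therefore acts as if it had an exponentially large fugacity, which nobody has to compute.

Our main result, Proposition~\ref{prop:main}, assumes that the stored schedules are visited in a common random order and that the access probability is small enough. It shows that $b=T=\lceil 12/(\bar\eta\epsilon^2)\rceil$ suffices to deliver a fraction $1-\epsilon$ of any admissible traffic with mean rate $\bar\eta$ per link. Neither the number of links nor the degrees enter this choice, or the resulting delay bound. With much larger $b$ and $T$, and with overflow packets retained, the rule is throughput optimal in the usual lossless sense. We also prove a per-link loss bound for the round-robin order of~\cite{KLE13}, with a buffer that depends on the network. To our knowledge, these are the first results in which a CSMA rule driven by buffer emptiness alone approaches capacity on every conflict graph.

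Three restrictions should be kept in mind. The size-independent bound concerns the total loss, and not the loss of each link. The lossless result comes with no size-independent delay bound. Finally, on general graphs the required access probability depends on the network and our guarantees are long-run ones, so they are consistent with the hardness results of~\cite{STT11}. We remove this last restriction from the total-loss bound for bounded-degree planar and unit-disk networks.

Several ingredients have precedents. Holding a periodic slot while backlogged is the principle of reservation protocols such as PRMA~\cite{G89}. A Gibbs law on several schedules, weighted by a concave function of each link's share, is the basis of~\cite{HL15}. That law is designed there, whereas here it is produced by the buffers. Fixed points in which backlog probabilities set the effective back-off rates appear in the many-node limit of~\cite{CBLW16}.

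Section~2 gives the model. Section~3 presents the algorithm and its slow-access limit. Section~4 contains the loss, delay and throughput results. Section~5 treats the transient phase, and Section~6 concludes.

\section{Preliminaries}

\subsection{Network Model}

Let $\G$ be a conflict graph on a set $\N$ of $n$ links. Let $\Omega\subseteq\{0,1\}^{\N}$ be its set of feasible schedules, that is, its independent sets. The schedule in slot $t$ is $\sigma(t)\in\Omega$. The arrivals $A_v(t)$ are Bernoulli with mean $\eta_v\in(0,1)$, independent over links and slots. We write $\bar\eta=\frac1n\sum_v\eta_v$. Each link has a buffer of size $b\ge1$, so that
\begin{equation}\label{eq:queue}
Q_v(t)=\min\big\{b,\ [Q_v(t-1)+A_v(t)-\sigma_v(t)]^+\big\}.
\end{equation}
A packet is \emph{lost} in slot $t$ if $Q_v(t-1)=b$, $A_v(t)=1$ and $\sigma_v(t)=0$. The slot is \emph{wasted} by $v$ if $Q_v(t-1)=0$, $A_v(t)=0$ and $\sigma_v(t)=1$. An active link is sensed by its neighbors even in a wasted slot.

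\subsection{Delayed CSMA}

In every slot, each link makes an attempt independently with \emph{access probability} $a\in(0,1)$. The \emph{decision schedule} $D(t)$ consists of the links that attempt while none of their neighbors does. Under Glauber dynamics, a link $v\in D(t)$ with no active neighbor becomes active with probability $\lambda_v/(1+\lambda_v)$, and is inactive otherwise. For fixed fugacities $\lambda_v>0$, the stationary law is
\begin{equation}\label{eq:hardcore}
\pi_\lambda(\sigma)=\frac1Z\prod_v\lambda_v^{\sigma_v},\qquad\sigma\in\Omega .
\end{equation}

Delayed CSMA of order $T$ keeps a \emph{memory} $X=(X^1,\dots,X^T)\in\Omega^T$ of $T$ schedules, which we call \emph{threads}. In slot $t$ it updates one thread $I(t)$ and uses it for transmission. We consider two orders.
\begin{itemize}
\item \emph{Round-robin order:} $I(t)\equiv t\pmod T$. This is the algorithm of~\cite{KLE13}.
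\item \emph{Random order:} the $I(t)$ are i.i.d.\ uniform on $\{1,\dots,T\}$ and independent of arrivals and attempts. The sequence is known to all links, like a common hopping sequence.
\end{itemize}
A link stores two bits per thread: its own state, and whether it sensed a neighbor when the thread was last used. For a memory state $x$, let $N_v=\sum_i x_v^i$ be the number of threads held by $v$. We call $s_v=N_v/T$ its \emph{share}.

\subsection{Capacity Region, Loss and Delay}

The capacity region $\C$ is the convex hull of $\Omega$~\cite{TE92}. For $\epsilon>0$, let
\[
\C_\epsilon=\{\eta:\ \eta_v\ge\epsilon\text{ for all }v,\ \ \eta+\epsilon\mathbf 1\in\C\}.
\]
This is a compact subset of $\C\cap[\epsilon,1-\epsilon]^{\N}$. Every compact subset of the interior of $\C$ lies in some $\C_\epsilon$.

Under our algorithm, $(X,Q)$ is a finite Markov chain. In round-robin order, we include the phase $t\bmod T$ in its state. Let $L_v$ be the stationary number of packets lost per slot at $v$, and let
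\[
\Lambda=\frac{\sum_vL_v}{\sum_v\eta_v}
\]
be the \emph{loss fraction}. Our steady-state statements hold for every stationary law, and hence for long-run averages from every initial state. By Little's law, the mean delay of delivered packets is
\begin{equation}\label{eq:little}
\frac{\sum_v\Ex Q_v}{\sum_v(\eta_v-L_v)}\le\frac{b}{\bar\eta(1-\Lambda)} .
\end{equation}
Logarithms are natural, and $H$ denotes Shannon entropy.

\section{Delayed CSMA with Random Capture}

\subsection{Motivation and Our Approach}

The insight of~\cite{KLE13} is that the schedule can change in every slot even though each thread changes slowly. We use this freedom to reverse the usual separation of time scales, and let the \emph{queues} reach equilibrium between updates. A single look at the buffer is then a random test of whether the link's share is adequate. The following algorithm acts on that test.

\vspace{3mm}
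\noindent\textbf{Algorithm 1 (Delayed random capture).} In each slot $t$, with $i=I(t)$:
\begin{enumerate}
\item Each link $v\in D(t)$ sets $X_v^i=1$ if $Q_v(t-1)>0$ and $X_u^i=0$ for all neighbors $u$ of $v$. Otherwise it sets $X_v^i=0$.
\item All other bits of $X$ are unchanged, and $\sigma(t)=X^i$.
\end{enumerate}
This is delayed CSMA with fugacity $\infty$ for a nonempty buffer and $0$ for an empty one. Every thread remains feasible, because $D(t)$ is an independent set. Two examples show the roles of the memory and of the finite buffer.

\emph{Without memory.} Let $T=1$, $\G=K_{m,m}$ and $\eta_v=1/3$. A link is selected with probability $a(1-a)^m\le1/m$. It therefore starts at most $1/m$ inactive periods per slot on average, and it admits at most $b$ packets in each. At least $m$ links are inactive in every slot. Hence $\sum_vL_v\ge m/3-2b$, and $\Lambda\ge1/2-3b/m$. This holds for every $a$ and for every fugacity rule that depends on the past.

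\emph{With infinite buffers.} Let $\G$ be the cycle on links $1,\dots,6$, let $\eta_v=2/5$, and let $T$ be a multiple of $3$. These rates are interior to $\C$. Divide the threads equally among the maximal schedules $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. No thread changes while all queues are nonempty, and each queue has drift $2/5-1/3>0$. From large initial queues, with positive probability no queue ever empties and all grow linearly. A finite buffer lets the network leave such a trap.

\subsection{Understanding the Slow-Access Limit}

Freeze the memory at $x$ by setting $a=0$. Then $Q_v$, together with the phase in round-robin order, is a Markov chain on its own. It has a single recurrent class, because it can always reach $0$ if $N_v\ge1$, and can always reach $b$ if $N_v=0$. Under its stationary law, let $\ell_v(x)$ be the loss rate, and let
\[
z_v(x,i)=\pr\{Q_v(t-1)=0\mid I(t)=i\}.
\]
Let $e_v^i$ denote the unit vector of bit $(v,i)$. Define a continuous-time chain on $\Omega^T$ whose generator $K$ has the off-diagonal rates
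\begin{equation}\label{eq:K}
K(x,x+e_v^i)=\frac{1-z_v(x,i)}T,\qquad K(x,x-e_v^i)=\frac{z_v(x,i)}T,
\end{equation}
whenever the new state is in $\Omega^T$. These rates are positive. Indeed, a long run without arrivals empties the buffer if $N_v\ge1$, and a long run of arrivals fills it if $N_v<T$. Every state thus communicates with the all-zero memory, and $K$ has a unique stationary law $\nu$.

The next lemma is a standard averaging argument.

\begin{lemma}\label{lem:avg}
Fix $\G$, $b$, $T$ and either order. Let $a\to0$ while the arrival rates converge to $\eta\in(0,1)^{\N}$. For any choice of stationary laws, the law of $X$ converges to $\nu$. Moreover, $L_v\to\Ex_\nu\,\ell_v(X)$ and $\Ex\,\sigma_v\to\Ex_\nu\,s_v$.
\end{lemma}

\begin{proof}
The transition probabilities are polynomials in $a$ and the arrival rates. Any limit point $\mu$ of the stationary laws is therefore stationary for the frozen chain. Under $\mu$, given $X=x$, each $Q_v$ (with the phase) has the stationary law described above.

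Let $f$ be a function of the memory. In one slot, a given link is the only one to attempt with probability $a+O(a^2)$. Two or more links attempt with probability $O(a^2)$. The outcome of an update by $v$ depends only on $x$, $I(t)$ and $Q_v(t-1)$. The stationary mean increment of $f$ is zero, so dividing it by $a$ and passing to the limit gives $\Ex_\mu Kf(X)=0$. Hence $X$ has law $\nu$ under $\mu$. The last two limits follow because an update occurs in a given slot with probability $O(a)$.
\end{proof}

Since the rates may vary in Lemma~\ref{lem:avg}, a strict bound on these limits that holds on a compact set of rates carries over to all small $a$, uniformly on that set.

\subsection{Product Form under Random Order}

In random order, the frozen queue of a link is a birth--death chain that depends on $x$ only through the share $s$. Dropping the subscript $v$, its up and down probabilities and their ratio are
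\[
u(s)=\eta(1-s),\qquad d(s)=(1-\eta)s,\qquad\theta(s)=u(s)/d(s).
\]
Note that $u(s)-d(s)=\eta-s$. The stationary law is proportional to $\theta^q$ on $\{0,\dots,b\}$, so the probability of an empty buffer is
\begin{equation}\label{eq:z}
z(s)=\Big(\sum_{q=0}^b\theta(s)^q\Big)^{-1}\quad(s>0),\qquad z(0)=0 .
\end{equation}
This function increases in $s$.

Conservation of packets gives $\ell=\eta-s+d(s)z(s)$. If $s<\eta$, then $d(s)z(s)\le\eta/b$. If $s\ge\eta$, then $\ell=u(s)\pr\{Q=b\}\le\eta/b$. Hence
\begin{equation}\label{eq:ell}
\eta-s\le\ell\le(\eta-s)^++\eta/b .
\end{equation}

\begin{proposition}\label{prop:product} (Product form)
In random order, $K$ is reversible, and
\begin{equation}\label{eq:nu}
\nu(x)\propto\prod_v\prod_{j=1}^{N_v}g_v(j),\qquad g_v(j)=\frac{1-z_v((j-1)/T)}{z_v(j/T)} .
\end{equation}
In particular, the threads are exchangeable under $\nu$. Given $X^2,\dots,X^T$, the thread $X^1$ has law $\pi_\lambda$ with $\lambda_v=g_v(M_v+1)$, where $M_v=\sum_{i\ge2}X_v^i$.
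\end{proposition}

\begin{proof}
By (\ref{eq:K}), the ratio $K(x,x+e_v^i)/K(x+e_v^i,x)$ equals $g_v(N_v+1)$. This is detailed balance for (\ref{eq:nu}). The remaining claims are read off from (\ref{eq:nu}).
\end{proof}

For large $T$, the effective fugacities become deterministic, and the buffers solve a concave program.

\begin{proposition}\label{prop:limit} (Large-order limit)
Fix $\G$, $\eta$ and $b$, and use random order. As $T\to\infty$, the empirical distribution of the threads under $\nu$ converges in probability to the unique maximizer $\mu^*$ of
\[
\Phi(\mu)=H(\mu)+\sum_v\int_0^{\mu\{\sigma_v=1\}}\log\frac{1-z_v(s)}{z_v(s)}\,ds
\]
over probability laws on $\Omega$. With $s_v^*=\mu^*\{\sigma_v=1\}$, we have $\mu^*=\pi_\lambda$ for $\lambda_v=\sum_{q=1}^b\theta_v(s_v^*)^q$.
\end{proposition}

\begin{proof}
The functions $\log z_v$ and $\log(1-z_v)$ are monotone and have only logarithmic singularities, at $0$ and at $1$ respectively. So $\frac1T\sum_{j\le N}\log g_v(j)$ differs from the integral up to $N/T$ by $o(1)$, uniformly in $N$. The number of states with empirical distribution $\mu$ is $e^{TH(\mu)+o(T)}$. Their total weight in (\ref{eq:nu}) is therefore $e^{T\Phi(\mu)+o(T)}$, uniformly in $\mu$. There are polynomially many empirical distributions, and $\Phi$ is continuous and strictly concave. This proves the convergence.

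If $\mu$ lacks full support, move it toward the uniform law. The directional derivative of $H$ is $+\infty$, and that of each integral is finite or $+\infty$. Hence $\mu^*$ has full support. Its first-order conditions give (\ref{eq:hardcore}) with $\lambda_v=(1-z_v(s_v^*))/z_v(s_v^*)$.
\end{proof}

\section{Delay and Throughput Analysis}

\subsection{Loss and Delay Performance}

We now state the main result.

\begin{proposition}\label{prop:main} (Size-independent loss and delay)
Consider Algorithm~1 in random order. Let $\G$ be any conflict graph, let $\eta\in\C\cap(0,1)^{\N}$, and let $b,T\ge1$. There is $a_0=a_0(\G,\eta,b,T)>0$ such that, for $0<a\le a_0$,
\[
\Lambda\le2\sqrt\kappa,\qquad\text{where}\quad\kappa=\frac1{\bar\eta}\Big(\frac2b+\frac1T\Big).
\]
In particular, for $0<\epsilon<1$, the choice $b=T=\lceil12/(\bar\eta\epsilon^2)\rceil$ gives $\Lambda\le\epsilon$ and a mean delay of at most $b/(\bar\eta(1-\epsilon))$.
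\end{proposition}

The proof shows that each thread is nearly a max-weight schedule for the implicit weights
\[
W_v=w_v\Big(\frac{M_v+1}T\Big),\qquad w_v(s)=-\log z_v(s)\ge0 .
\]
We first recall the usual variational bound for Gibbs laws (see, e.g.,~\cite{RSS09}), in the form we need.

\begin{lemma}\label{lem:gibbs}
On any graph with $n$ links, suppose that $0<\lambda_v\le e^{W_v}\le1+\lambda_v$ for all $v$. Then, for every $\xi\in\C$,
\[
\sum_vW_v\big(\xi_v-\pi_\lambda\{\sigma_v=1\}\big)\le2n\log2 .
\]
\end{lemma}

\begin{proof}
Deleting the links with $\lambda_v<1$ from a schedule keeps it feasible. So $\log Z\ge\sum_v\sigma_v(\log\lambda_v)^+$ for every $\sigma\in\Omega$, and by averaging the same holds with $\xi$ in place of $\sigma$. Also, $(\log\lambda_v)^+\ge W_v-\log2$ and $H(\pi_\lambda)\le n\log2$. Hence
\[
\sum_vW_v\,\pi_\lambda\{\sigma_v=1\}\ \ge\ \Ex_{\pi_\lambda}\sum_v\sigma_v\log\lambda_v
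=\log Z-H(\pi_\lambda)\ \ge\ \sum_v\xi_vW_v-2n\log2 .
\]
\end{proof}

Since $z_v$ is increasing, (\ref{eq:nu}) gives $g_v(j)\le1/z_v(j/T)\le1+g_v(j)$. We may thus apply Lemma~\ref{lem:gibbs} to the conditional law in Proposition~\ref{prop:product}, and obtain
\begin{equation}\label{eq:key}
\Ex_\nu\sum_vW_v(\xi_v-X_v^1)\le2n\log2\qquad\text{for every }\xi\in\C .
\end{equation}
The next lemma turns this into a loss bound. We state it for any exchangeable law, so that it also applies in the transient phase. Write $s_v'=s_v+1/T$.

\begin{lemma}\label{lem:deficit}
Let the threads of $X$ be exchangeable. Then, for every link $v$,
\begin{equation}\label{eq:psi}
\Ex\{W_v(\eta_v-X_v^1)\}\ge\frac b{\eta_v}\Ex\big\{[(\eta_v-s_v')^+]^2\big\}-\frac bT-\frac1e .
\end{equation}
If, in addition, $\Ex\sum_vW_v(\eta_v-X_v^1)\le3n/2$, then
\begin{align}
\sum_v\frac1{\eta_v}\Ex\big\{[(\eta_v-s_v')^+]^2\big\}&\le n\Big(\frac2b+\frac1T\Big),\label{eq:square}\\
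\sum_v\Ex\,\ell_v(X)&\le\Big(\sqrt\kappa+\kappa-\frac1b\Big)\sum_v\eta_v .\label{eq:lossbound}
\end{align}
\end{lemma}

\begin{proof}
Drop the subscript $v$ and condition on the share $s$. With probability $s$, we have $X^1=1$ and $W=w(s)$. Otherwise $X^1=0$ and $W=w(s')$. The conditional mean of $W(\eta-X^1)$ is therefore
\[
\Psi(s)=u(s)w(s')-d(s)w(s),
\]
where a term with zero coefficient is omitted.

We have $w(s)=F(\theta(s))$ with $F(\theta)=\log\sum_{q=0}^b\theta^q$. This function satisfies
\[
0\le F'(\theta)\le b\min\{1,1/\theta\},\qquad F(\theta)\ge b\log\theta,
\]
and $F(\theta)\le-\log(1-\theta)$ for $\theta<1$. We consider three cases.

\emph{Case 1: $s'\le\eta$.} Write $\Psi(s)=(\eta-s)w(s')-d(s)(w(s)-w(s'))$. Since $\theta(s')\ge\eta/s'$, we have $w(s')\ge b\log(\eta/s')\ge b(\eta-s')/\eta$. The subtracted term is absent if $s=0$. For $s>0$, it is at most
\[
b\,d(s)\log\frac{\theta(s)}{\theta(s')}\le\frac bT(1-\eta)s\Big(\frac1s+\frac1{1-s'}\Big)\le\frac bT(1-\eta+s)\le\frac bT .
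\]
Thus $\Psi(s)\ge b(\eta-s')^2/\eta-b/T$.

\emph{Case 2: $s<\eta<s'$.} If $s=0$, then $\Psi(s)\ge0$. Otherwise $\theta(s')<1<\theta(s)$ and $u(s)>d(s)$, so
\begin{align*}
-\Psi(s)&\le d(s)(w(s)-w(s'))\le b\,d(s)(\theta(s)-1)+b\,d(s')(1-\theta(s'))\\
&=b(\eta-s)+b(s'-\eta)=b/T .
\end{align*}

\emph{Case 3: $s\ge\eta$.} We have $\Psi(1)=0$. For $s<1$, write $-\Psi(s)=(s-\eta)w(s)+u(s)(w(s)-w(s'))$. Since $s-\eta=d(s)(1-\theta(s))\le1-\theta(s)$, the first term is at most $\sup_{0<y\le1}y\log(1/y)=1/e$. The second term is at most
\[
b\,u(s)(\theta(s)-\theta(s'))=\frac bT\cdot\frac{\eta^2}{ss'}\cdot\frac{1-s}{1-\eta}\le\frac bT .
\]

The three cases prove (\ref{eq:psi}). Summing over $v$ and using $3/2+1/e<2$ gives (\ref{eq:square}), whose right side equals $\kappa\sum_v\eta_v$. By the Cauchy--Schwarz inequality, $\sum_v\Ex(\eta_v-s_v')^+\le\sqrt\kappa\sum_v\eta_v$. By (\ref{eq:ell}), $\ell_v\le(\eta_v-s_v')^++1/T+\eta_v/b$. Finally, $1/(T\bar\eta)+1/b\le\kappa-1/b$. Together these give (\ref{eq:lossbound}).
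\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:main}:} We may assume $\kappa\le1$. By (\ref{eq:key}) with $\xi=\eta$, and since $2\log2<3/2$, inequality (\ref{eq:lossbound}) holds under $\nu$. By Lemma~\ref{lem:avg}, $\Lambda$ converges as $a\to0$ to a limit of at most $2\sqrt\kappa-1/b$. The delay bound follows from (\ref{eq:little}).\hfill$\Box$

\subsection{Sharpness of the Square-Root Law}

A single queue served at exactly its arrival rate loses a fraction $O(1/b)$ of its packets. One might hope for the same order here, once $T$ is large. This fails on graphs where slightly inefficient schedules greatly outnumber the efficient ones.

\begin{proposition}\label{prop:sharp}
For every sufficiently large $b$, there is a conflict graph on $O(\sqrt b)$ links whose capacity region contains $\eta=\frac1{12}\mathbf 1$, with the following property. For each sufficiently large $T$, and then all sufficiently small $a$, Algorithm~1 in random order has $\Lambda\ge1/(3\sqrt b)$.
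\end{proposition}

\begin{proof}
Let $m$ be an odd multiple of $3$ with $\sqrt b\le m\le\sqrt b+6$. A \emph{cell} is a pair $(p,j)\in\mathbb Z_m\times\mathbb Z_3$. It lies in row $p\bmod3$ and column $j$, so each row and each column has $m$ cells. Each cell contains four links, labeled by $(\alpha,\beta)\in\{0,1\}^2$. Two distinct links conflict exactly in the following cases.
\begin{enumerate}
\item They are in the same cell.
\item Their rows differ and their columns differ.
\item They are in the same row, their columns differ, and their labels differ.
\item They are in cells $(p,j)$ and $(p+1,j)$ and have the same $\alpha$.
\end{enumerate}

By rule 2, every feasible schedule lies in one row or in one column. By rule 1, it has at most $m$ links. It cannot fill a column, because $\alpha$ would have to alternate around an odd cycle. It fills a row exactly when it uses a single label in all cells of that row. There are thus $12$ schedules of size $m$. They partition the $12m$ links, so $\eta\in\C$. There are at least $2^{m-1}$ schedules of size $m-1$: omit one cell of a column, alternate $\alpha$ along the others, and choose each $\beta$ freely.

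Translations of $(p,j,\alpha,\beta)$ preserve the graph and act transitively on the links. The maximizer in Proposition~\ref{prop:limit} is unique, so it has a common share $s$ and a common fugacity $\lambda=\sum_{q=1}^b\theta^q$, where $\theta=\theta(s)$.

Suppose first that $\lambda\le2^{m-6}$. Under $\pi_\lambda$, the probability of size $m$ is at most $12\lambda/2^{m-1}\le1/2$. Hence $12ms\le m-1/2$, which means $(\eta-s)/\eta\ge1/(2m)$.

Suppose next that $\lambda>2^{m-6}$. For large $b$, we have $2^{m-6}\ge be^{m/2}$. Since $\lambda\le b\max\{1,\theta^b\}$, it follows that $\theta\ge1+m/(2b)$. In particular $s<1/12$, and
\[
\frac{\eta-s}\eta=(1-s)\Big(1-\frac1\theta\Big)\ge\frac{11}{12}\cdot\frac m{2b+m}.
\]

For large $b$, both bounds strictly exceed $1/(3\sqrt b)$. The claim follows from the lower bound in (\ref{eq:ell}), Proposition~\ref{prop:limit} and Lemma~\ref{lem:avg}.
\end{proof}

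\subsection{Throughput Optimality}

Overflow packets need not be discarded. Let each link place them in an unbounded reserve, and send one reserve packet in every slot that it would otherwise waste. The reserve does not contend for the medium, so the chain $(X,Q)$ is unaffected. The total backlog $Y_v$ of buffer and reserve obeys the usual recursion
\[
Y_v(t)=[Y_v(t-1)+A_v(t)-\sigma_v(t)]^+ .
\]
As in~\cite{KLE13}, the parameters below depend on the desired distance $\epsilon$ from the boundary of the capacity region, but not on the rates.

\begin{proposition}\label{prop:TO} (Lossless operation)
Use random order and the reserve. Let $\epsilon>0$, and let
\[
T\ge b\ge144\,n\,\epsilon^{-4}e^{12n/\epsilon}.
\]
There is $a_0=a_0(\G,\epsilon,b,T)>0$ such that $\sup_t\Ex Y_v(t)<\infty$ for all $0<a\le a_0$, all $\eta\in\C_\epsilon$, all links $v$ and all initial states.
\end{proposition}

\begin{proof}
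We first show that $\Ex_\nu s_v>\eta_v$. Apply (\ref{eq:key}) with $\xi=\eta+\epsilon\mathbf 1$, and use (\ref{eq:psi}) and $T\ge b$. This gives
\[
\epsilon\sum_v\Ex_\nu W_v\le n(2\log2+1+1/e)\le3n .
\]
Fix a link, drop its subscript, and put $\hat s=(M+1)/T$ and $\zeta=e^{-6n/\epsilon}$. By Markov's inequality, $z(\hat s)\ge\zeta$ with probability at least $1/2$.

On this event, $\theta=\theta(\hat s)$ is less than $1$, because $\zeta\ge2/b$. From (\ref{eq:z}),
\[
z(\hat s)=1-\theta+\theta^{b+1}z(\hat s)\le1-\theta+1/b ,
\]
and so $1-\theta\ge\zeta/2$. Therefore
\[
s'-\eta\ge\hat s-\eta=(1-\eta)\hat s(1-\theta)\ge\epsilon^2\zeta/2 .
\]
It follows that $\Ex_\nu(s'-\eta)^+\ge\epsilon^2\zeta/4$. On the other hand, (\ref{eq:square}) gives $\Ex_\nu(\eta-s')^+\le\sqrt{3n/b}$. Since $\sqrt{n/b}\le\epsilon^2\zeta/12$, we obtain
\[
\Ex_\nu s-\eta\ge\frac{\epsilon^2\zeta}4-\sqrt{\frac{3n}b}-\frac1b\ge\epsilon^2\zeta\Big(\frac14-\frac{\sqrt3+1}{12}\Big)>0 .
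\]

By Lemma~\ref{lem:avg} and compactness of $\C_\epsilon$, for all small $a$ every stationary law has $\Ex\,\sigma_v>\eta_v$. Fix such an $a$ and $\eta$. The chain $(X,Q)$ is finite, and its Ces\`aro limits are stationary. So there is $k$ such that the sum of $A_v-\sigma_v$ over $k$ slots has mean at most $-1$ from every state. This sum is bounded. Hence, for small $\gamma>0$, its exponential moment at $\gamma$ is at most $1-\gamma/2$ from every state.

By the Markov property, the exponential moment of the net input over any $r$ consecutive slots decays geometrically in $r$. Now $Y_v(t)$ is at most $Y_v(0)$ plus the largest net input over a (possibly empty) interval ending at $t$. Summing over the length of this interval gives $\sup_t\Ex e^{\gamma Y_v(t)}<\infty$.
\end{proof}

\subsection{The Round-Robin Order}

In round-robin order, the probability of an empty buffer depends on which threads a link holds, and the proof of Proposition~\ref{prop:product} no longer applies. The \emph{exponent} of this probability still depends only on their number. This suffices when $b$ is allowed to depend on the network.

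\begin{proposition}\label{prop:RR}
Use round-robin order, and let $\epsilon>0$ and $T>(\log n)/(2\epsilon^2)$. There is $b_0=b_0(\G,\epsilon,T)$, and for each $b\ge b_0$ there is $a_0>0$, such that
\[
L_v\le2/T\qquad\text{for all }v\in\N,\ \eta\in\C_\epsilon,\ 0<a\le a_0 .
\]
\end{proposition}

For $1\le j\le T$, let $J_v(j)\ge0$ be the largest root of the strictly convex function
\[
\varphi(J)=jJ+T\log(1-\eta_v+\eta_ve^{-J}).
\]
We have $J_v(j)=0$ if $j\ge\eta_vT$. If $\eta_v\le1-\epsilon$, then $\varphi(J)\ge J+T\log\epsilon$ for $J\ge0$, so $J_v(j)\le T\log(1/\epsilon)$. Hoeffding's lemma gives $\varphi(J)\le(j-\eta_vT)J+TJ^2/8$, and hence
\begin{equation}\label{eq:J}
J_v(j)\ge4/T\qquad\text{if }j\le\eta_vT-1/2 .
\end{equation}

\begin{lemma}\label{lem:RR}
Use round-robin order, and let $\eta_v\in[\epsilon,1-\epsilon]$. There are constants $c,C>0$, depending only on $\epsilon$ and $T$, such that the following hold.
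\begin{enumerate}
\item[(i)] If $x_v^i=0$, then $1-z_v(x,i)\ge c$.
\item[(ii)] If $x_v^i=1$, then $c/b\le z_v(x,i)\,e^{bJ_v(N_v)}\le C$.
\item[(iii)] For every $x$, $\ell_v(x)\le(\eta_v-s_v)^++T/b+2/\sqrt b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At least one of the last $T$ slots gave no service. If all of them had an arrival, the buffer is nonempty. This has probability at least $\epsilon^T$.

(ii) We use the duality between reflected and absorbed walks~\cite{S76}. Let $I(t)=i$, and put $S_k=\sum_{r=1}^k(\sigma_v(t-r)-A_v(t-r))$. For $1\le q\le b$, recursion (\ref{eq:queue}) shows that $Q_v(r)\ge q$ if and only if $Q_v(r-1)\ge q+\sigma_v(r)-A_v(r)$. Iterate this backward from $q=1$ until the threshold becomes $0$ or $b+1$. We find that $z_v(x,i)$ is the probability of the event $E$ that $S$ hits $b$ before $-1$.

Let $J=J_v(N_v)$ and $m_k=\Ex e^{JS_k}$. Each full period contributes the factor $e^{\varphi(J)}=1$ to $m_k$, so $e^{-JT}\le m_k\le e^{JT}$. Let $\tilde\pr$ be the law with density $e^{JS_k}/m_k$ on the first $k$ steps. Then
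\[
e^{-JT}\,\tilde\pr\{E\}\le z_v(x,i)\,e^{Jb}\le e^{JT}.
\]
It remains to bound $\tilde\pr\{E\}$ from below. Under $\tilde\pr$, the arrivals are i.i.d.\ Bernoulli with mean at most $1-\epsilon$, and $S$ has drift $\varphi'(J)\ge0$ per period. With probability at least $\epsilon^{2T^2}$, the first $2T$ periods contain no arrival. In that case $S$ rises to at least $2T$ without becoming negative.

If $S$ has not yet hit $b$, observe it at the ends of periods, and stop when it is below $T$ or at least $b$. The observed walk is a submartingale with steps of size at most $T$. Let $p$ be the probability that it stops at a level of at least $b$. Optional stopping gives $2T\le T+bp$, so $p\ge1/b$. Before stopping, each period starts at a level of at least $T$, so $S$ cannot hit $-1$. Thus $\tilde\pr\{E\}\ge\epsilon^{2T^2}/b$.

(iii) A window of $b$ slots cannot contain both a loss and a wasted slot. The number of losses in the window therefore equals the net input from its first loss to its last. Any $k$ consecutive slots provide at least $s_vk-T$ units of service. So the number of losses is at most $b(\eta_v-s_v)^++T$, plus twice the largest absolute partial sum of $A_v-\eta_v$ in the window. By Doob's inequality, this maximum has mean at most $\sqrt b$. Dividing by $b$ gives the claim.
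\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:RR}:} Draw $T$ independent schedules with mean $\eta+\epsilon\mathbf 1$. By Hoeffding's inequality, some link has $N_v<\eta_vT$ with probability at most $ne^{-2\epsilon^2T}<1$. Hence some $x^*\in\Omega^T$ has $N_v\ge\eta_vT$ for all $v$. This sampling step is standard; compare the logarithmic number of virtual channels in~\cite{HL15}.

Let $K^\circ$ have the same transitions as $K$, with rate $1$ for setting a bit and rate $e^{-bJ_v(N_v)}$ for clearing a bit of link $v$. This chain is reversible. Its stationary law is proportional to $e^{-bU(x)}$, where
\[
U(x)=\sum_v\sum_{j=N_v+1}^TJ_v(j),\qquad U(x^*)=0 .
\]
By Lemma~\ref{lem:RR}, after changing the constants, all ratios $K(x,y)/K^\circ(x,y)$ of transition rates lie in $[c/b,C]$.

The Markov chain tree theorem~\cite{AT89} states that, in a finite irreducible chain, the stationary probability of $x$ is proportional to a sum over the spanning trees directed toward $x$. Each tree contributes the product of the rates on its edges. Here each tree has $|\Omega|^T-1$ edges. Applying the theorem to both chains gives
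\[
\nu(x)\le\frac{\nu(x)}{\nu(x^*)}\le(Cb/c)^{|\Omega|^T}e^{-bU(x)} .
\]

If $N_v\le\eta_vT-3/2$ for some $v$, then $U(x)\ge4/T$ by (\ref{eq:J}). The total probability of such states thus tends to $0$ as $b\to\infty$, uniformly on $\C_\epsilon$. Lemma~\ref{lem:RR}(iii) now gives $\Ex_\nu\ell_v(X)\le3/(2T)+o(1)$, again uniformly. This is less than $2/T$ for large $b$, and Lemma~\ref{lem:avg} completes the proof.\hfill$\Box$

\section{Transient Behavior in Large Networks}

So far, the access probability has depended on the network, and we have waited for global equilibrium. Neither is needed if the conflict graph can be cut into small pieces.

A family $\mathcal F$ of graphs is \emph{hyperfinite} if, for every $\delta>0$, there is $k$ with the following property. From any $n$-link graph in $\mathcal F$, one can delete at most $\delta n$ links so that each remaining component has at most $k$ links. Planar graphs are hyperfinite~\cite{LT80}. So are unit-disk graphs of bounded degree, as one sees by deleting the links near the lines of a randomly shifted coarse grid.

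\begin{proposition}\label{prop:transient}
Let $\mathcal F$ be a hyperfinite family with degrees at most $\Delta$. Fix $b$, $T$ and $\epsilon>0$, and use random order. There are $a_0>0$ and $\tau<\infty$, depending only on $\mathcal F$, $b$, $T$ and $\epsilon$, such that the following holds. For every $\G\in\mathcal F$, every $\eta\in\C\cap[\epsilon,1-\epsilon]^{\N}$, every $0<a\le a_0$ and every initial state, the expected number of losses in the first $\lceil\tau/a\rceil$ slots is at most $2\sqrt\kappa$ times the expected number of arrivals.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

Since the initial state is arbitrary, the bound applies to every window of this length on which the rates are constant, whatever the traffic was before. It also applies to the steady state. On these families, the memory, buffer size, access probability and recovery time can therefore all be fixed without knowing the number of links. The proof uses no bound on the mixing time.

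\section{Conclusion}

Memory was introduced into CSMA to reduce the delay of algorithms that already had optimal throughput. We have shown that, with finite buffers and slow access, it can also supply the throughput. In random order, a rule that tests only for an empty buffer achieves any prescribed total loss fraction on every conflict graph. The memory and delay depend only on the loss target and the mean arrival rate.

Two questions remain open. The first is whether the round-robin order also admits a buffer size independent of the network. The second is how small the access probability must be on general graphs, since our proofs give no practical estimate of it.

\newpage
\begin{center}
\textbf{\LARGE Appendix}
\end{center}

\noindent\textbf{Proof of Proposition~\ref{prop:transient}:}
We may assume $\kappa\le1$ and $\Delta\ge1$. Let $\mu_r$ be the law at time $r$ of the chain with generator $K$, started from the given initial memory. Put $\bar\mu=\frac1\tau\int_0^\tau\mu_r\,dr$. We first bound the loss under $\bar\mu$, by the entropy method of Holley~\cite{H71} and of Guo, Papanicolaou and Varadhan~\cite{GPV88}. We then compare Algorithm~1 with this chain, uniformly in $n$.

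\begin{lemma}\label{lem:local}
There is $\tau=\tau(\mathcal F,b,T,\epsilon)$ such that, for all $\G$ and $\eta$ as in Proposition~\ref{prop:transient} and every initial memory,
\[
\sum_v\Ex_{\bar\mu}\,\ell_v(X)\le(2\sqrt\kappa-1/b)\sum_v\eta_v .
\]
\end{lemma}

\begin{proof}
Below, $C$ denotes constants that depend only on $\Delta$, $b$, $T$ and $\epsilon$. Constants $C_k$ may also depend on $k$. The positive rates of $K$ and the factors $g_v(j)$ lie in $[1/C,C]$, and $0\le W_v\le C$. In particular, $\nu(x)\ge e^{-Cn}$ for all $x\in\Omega^T$.

Define
\[
\mathcal I(\mu)=\sum_{\{x,y\}}\Big(\sqrt{\mu(x)K(x,y)}-\sqrt{\mu(y)K(y,x)}\Big)^2,
\]
where the sum is over unordered pairs of states that differ in one bit. By reversibility and the inequality $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$, the relative entropy of $\mu_r$ with respect to $\nu$ decreases at a rate of at least $4\mathcal I(\mu_r)$. It starts below $Cn$ and stays nonnegative. Since $\mathcal I$ is convex,
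\begin{equation}\label{eq:fisher}
\mathcal I(\bar\mu)\le Cn/\tau .
\end{equation}
Averaging $\bar\mu$ over permutations of the threads preserves (\ref{eq:fisher}) and the law of the shares. We may therefore assume that $\bar\mu$ is exchangeable.

Delete a set $\mathcal S$ of at most $\delta n$ links, leaving components of size at most $k$. For a component $B$, let $\omega$ denote all bits of $X$ other than $X_B^1=(X_v^1)_{v\in B}$. Under $\nu$, given $\omega$, the links of $B$ that have an active neighbor outside $B$ in thread $1$ are inactive in that thread. The remaining links of $B$ have the law (\ref{eq:hardcore}) on their induced subgraph, with fugacities $g_v(M_v+1)$. Note that each $M_v$, and hence each $W_v$, is determined by $\omega$.

Let $f_\omega$ be the density of $\bar\mu(\cdot\mid\omega)$ with respect to $\nu(\cdot\mid\omega)$. The conditional state space has at most $2^k$ elements and is connected by single-bit changes. Each such change has $\nu(x\mid\omega)K(x,y)\ge1/C_k$. Hence, with norms and variance taken under $\nu(\cdot\mid\omega)$,
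\[
\|f_\omega-1\|_1^2\le8\,\mathrm{Var}\big(\sqrt{f_\omega}\big)\le C_k\sum_{\{x,y\}}\nu(x\mid\omega)K(x,y)\Big(\sqrt{f_\omega(x)}-\sqrt{f_\omega(y)}\Big)^2 .
\]
The first inequality uses $\|f-1\|_1\le2\|\sqrt f-1\|_2$ and $\|\sqrt f-1\|_2^2\le2\,\mathrm{Var}(\sqrt f)$, which hold for any density $f$.

Average over $\omega$ under $\bar\mu$. The last sum becomes the part of $\mathcal I(\bar\mu)$ that comes from the bits $X_B^1$. These parts are disjoint for different components. By (\ref{eq:fisher}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\sum_B\Ex_{\bar\mu}\|f_\omega-1\|_1\le C_kn/\sqrt\tau .
\end{equation}

Now apply Lemma~\ref{lem:gibbs} to each conditional law $\nu(\cdot\mid\omega)$. This is allowed because the restriction of $\eta$ to any set of links lies in the capacity region of the induced subgraph. The links not covered in this way are in $\mathcal S$ or adjacent to $\mathcal S$. There are at most $(\Delta+1)\delta n$ of them, and each contributes at most $C$. Using (\ref{eq:tv}) to pass from $\nu(\cdot\mid\omega)$ to $\bar\mu(\cdot\mid\omega)$, we get
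\[
\Ex_{\bar\mu}\sum_vW_v(\eta_v-X_v^1)\le n\big(2\log2+C\delta+C_k/\sqrt\tau\big).
\]
Choose $\delta$, which fixes $k$, and then $\tau$, so that the right side is at most $3n/2$. Inequality (\ref{eq:lossbound}) of Lemma~\ref{lem:deficit} gives the claim.
\end{proof}

\begin{lemma}\label{lem:uniform}
Fix $\Delta$, $b$, $T$, $\epsilon$ and $\tau$, and use random order. Let $\bar L_v$ be the expected loss per slot at $v$ over the first $\lceil\tau/a\rceil$ slots. As $a\to0$, we have $\bar L_v-\Ex_{\bar\mu}\ell_v(X)\to0$. The convergence is uniform over graphs with degrees at most $\Delta$, links $v$, rates in $[\epsilon,1-\epsilon]$ and initial states.
\end{lemma}

\begin{proof}
First fix the graph. A frozen queue converges geometrically fast to its stationary law, uniformly in the rate and the share. Indeed, after $b$ slots it is empty with probability at least $(\epsilon/T)^b$ if $s>0$, and full with probability at least $\epsilon^b$ if $s=0$.

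Divide time into blocks of $m=\lceil a^{-1/2}\rceil$ slots. A block contains two or more attempts with probability $O((am)^2)=O(a)$. Up to its first attempt, the queues evolve as frozen queues. Hence, from memory $x$ and any queue lengths, the memory at the end of the block equals $y$ with probability
\[
\mathbf 1\{x=y\}+amK(x,y)+O(a)=e^{amK}(x,y)+O(a).
\]
The expected loss at $v$ in the block is $m\ell_v(x)+O(1+am^2)=m\ell_v(x)+O(1)$. There are $O(a^{-1/2})$ blocks. Iterating these estimates gives $\bar L_v=\Ex_{\bar\mu}\ell_v(X)+O(\sqrt a)$, uniformly in the rates and the initial state.

For a general graph, run a second copy of the algorithm on the subgraph induced by the ball of radius $R$ around $v$. Use the same initial states, arrivals, attempts and indices $I(t)$. Consider a link at distance less than $R$ from $v$. Its bits and queue can first differ between the copies only in a slot in which it attempts, and only if some neighbor differed earlier. A difference at $v$ therefore requires a path of $R$ links, ending at $v$, that attempt in strictly increasing slots. Within $\lceil\tau/a\rceil$ slots, this has probability at most
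\[
\Delta^R\binom{\lceil\tau/a\rceil}{R}a^R\le\frac{(\Delta(\tau+1))^R}{R!}.
\]

The same bound holds for the chain with generator $K$ on $[0,\tau]$. To see this, give each link a Poisson clock of rate $1$. When the clock rings, the link updates a uniformly chosen thread, and treats its buffer as empty with probability $z_v(s_v)$. Use the same clocks and random numbers in both copies.

The bound tends to $0$ as $R\to\infty$, uniformly in $a$ and in the graph. For each $R$ there are finitely many rooted balls, and the first part of the proof applies to each of them. Letting $a\to0$ and then $R\to\infty$ proves the lemma.
\end{proof}

Take $\tau$ from Lemma~\ref{lem:local}. By Lemma~\ref{lem:uniform}, choose $a_0$ so that $\bar L_v\le\Ex_{\bar\mu}\ell_v(X)+\epsilon/b$ for all $v$ and all $a\le a_0$. Since $\eta_v\ge\epsilon$, summing over $v$ gives $\sum_v\bar L_v\le2\sqrt\kappa\sum_v\eta_v$. This proves Proposition~\ref{prop:transient}.\hfill$\Box$

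\end{document}
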